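\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\RCA}{\mathsf{RCA}_0}
\newcommand{\WKL}{\mathsf{WKL}_0}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\ATR}{\mathsf{ATR}_0}
\newcommand{\PCA}{\Pi^1_1\mbox{-}\mathsf{CA}_0}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\PAL}{\mathsf{PA}_{\mathrm{lpo}}}
\newcommand{\PRA}{\mathsf{PRA}}
\newcommand{\IS}{\mathsf{I}\Sigma}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Gt}{\mathit{Gt}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\sel}[1]{\underline{#1}}

\begin{document}
\title{What is the logical strength of Ordered resolution with selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

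\begin{abstract}
We determine the logical strength of Ordered resolution with selection,
used with the standard redundancy criterion. Its completeness theorem,
for arbitrary well-orders on atoms, is equivalent over $\RCA$ to
arithmetical transfinite recursion. For two usual families of orders, we
also determine which theories it can show to be consistent. A
certificate for a finite set of clauses is a finite set of non-empty
clauses, possibly in a larger language, that entails it and is saturated
in a uniform and provable way. There is a certificate for a
Knuth--Bendix order with positive weights and predicate levels if and
only if Peano arithmetic proves the set consistent. For lexicographic
path orders, the same holds with transfinite induction along these
orders added to Peano arithmetic.
\end{abstract}

\section{Introduction}

A resolution prover can stop in two ways. It can derive the empty
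clause, or it can reach a finite set of clauses on which no inference
remains to be done. In the second case, the completeness theorem turns
the run into a proof that the input is consistent, and saturated sets
are used as certificates of this fact \cite{JRS}.

Two devices help {\em Ordered resolution} \cite{BG} to stop in this way.
With {\em selection}, we may choose the negative literals on which a
clause is resolved. With {\em redundancy}, we may omit an inference
whose conclusion follows from clauses smaller than its main premise.
Together, they can express a proof by induction \cite{GS,CN}.

\begin{example}\label{ex}
Consider the clauses
$$\Nat(0) \qquad \Nat(s(x)) \vee \neg \Nat(x) \qquad
  P(0) \qquad P(s(x)) \vee \neg P(x)$$
$$\sel{\neg \Nat(x)} \vee P(x)$$
where the underlined literal is selected. Order the ground atoms by
their predicate, with $P$ below $\Nat$, and then by size. There are two
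inferences. One yields $P(0)$. The other has the main premise
$\neg \Nat(s(x)) \vee P(s(x))$ and yields $\neg \Nat(x) \vee P(s(x))$.
This clause is not subsumed, but it follows from
$P(s(x)) \vee \neg P(x)$ and from the ``induction hypothesis''
$\neg \Nat(x) \vee P(x)$, which are both smaller than the main premise.
So the set is saturated.
\end{example}

Burel and Dowek \cite{BD} observed that G\"odel's second incompleteness
theorem limits such consistency proofs: a method cannot stop on a theory
in which its own completeness is provable. Taking Simple type theory for
this theory, they separated Polarized resolution modulo from Ordered
resolution with selection. Their argument gives an upper bound on the
strength of a method, and raises two questions. Which theory is really
needed to prove completeness? And can a finite saturation establish
every consistency statement that such a bound permits?

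We answer the first question in Section~\ref{second}. Over the base
theory $\RCA$ of reverse mathematics, the completeness theorem of
Bachmair and Ganzinger is equivalent to $\WKL$ if redundancy is
restricted to subsumption and tautologies, to $\ACA$ if there is no
selection, and to $\ATR$ in general (Theorem~\ref{reverse}).

We answer the second in Section~\ref{first}, for two families of orders.
We allow new symbols and new clauses, and we ask that redundancy be
witnessed uniformly, with ordering conditions provable in primitive
recursive arithmetic. Then Knuth--Bendix orders with positive weights
and predicate levels certify exactly the finite sets of clauses that
Peano arithmetic proves consistent. Lexicographic path orders certify
exactly those proved consistent when transfinite induction along these
orders is added (Theorem~\ref{finite}). For instance, one finite
saturated set certifies the consistency of $\ATR$.

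The closest earlier results that we know are the following. Blair, Marek
and Schlipf \cite{BMS} proved that the perfect models of locally
stratified programs define exactly the hyperarithmetic sets. This
measures the particular model built in the completeness proof. It does
not measure the statement that some model exists, since a satisfiable
decidable set of ground clauses always has an arithmetical model. Hetzl
and Vierling \cite{HV} used fragments of arithmetic to bound the
refutations of provers with explicit induction rules, whereas we study
the absence of a refutation, in a calculus with no such rule. Buchholz
\cite{Buchholz95} showed that termination proofs of finite rewrite
systems by lexicographic path orders can be done with
$\Sigma_2$-induction. Saturation, in contrast, uses the full strength of
these orders.

\section{Ordered resolution with selection and redundancy}

In this section and the next, clauses are ground and the atoms form a
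countable set with a strict total order $\prec$. A {\em clause} is a
finite multiset of literals, in which some negative literals may be
marked as {\em selected}. Literals are compared by their atoms, with
$A \prec \neg A$, and clauses by the multiset extension of this order.
In the sets that we construct, no clause occurs with two markings, so
that the marking is given by a selection function.

\begin{definition}
A clause is {\em reductive for $A$} if it has no selected literal and
has the form $C \vee A \vee \dots \vee A$, where all atoms of $C$ are
smaller than $A$. If it belongs to a set $N$, we call $C$ a
{\em rest of $A$} in $N$.

The {\em eligible} literals of a clause are its selected literals. If
there are none and the greatest literal is negative, one occurrence of
this literal is eligible.

An {\em inference} of $N$ is given by a clause
$M = \neg A_1 \vee \dots \vee \neg A_n \vee C$ of $N$, the
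{\em main premise}, whose eligible literals are
$\neg A_1, \dots, \neg A_n$ with $n \geq 1$, and by a rest $C_i$ of each
$A_i$. Its {\em conclusion} is $C_1 \vee \dots \vee C_n \vee C$.
\end{definition}

This is the rule of \cite{BG}, with factoring built in. The reductive
clauses that provide the $C_i$ are the {\em side premises}. A non-empty
clause either is reductive or has eligible literals, and not both. The
conclusion and the side premises are smaller than the main premise.

\begin{definition}
The set $N$ is {\em saturated} if the conclusion of each inference is a
consequence of finitely many clauses of $N$ smaller than the main
premise. It is {\em closed} if each conclusion is a tautology or
includes, as a multiset, a clause of $N$.
\end{definition}

Closed sets are saturated. The completeness theorem of \cite{BG} is the
statement
\begin{quote}
{\bf (BG)} If $\prec$ is a well-order, then every saturated set of
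non-empty clauses has a model.
\end{quote}
We recall its proof. An interpretation is {\em supported} by $N$ if, for
each atom $A$, it makes $A$ true exactly when it makes some rest of $A$
false. If $\prec$ is a well-order, this condition defines an
interpretation by transfinite recursion. The clauses are then
well-ordered too, so this interpretation is a model by the next lemma.

\begin{lemma}\label{descent}
Let $N$ be a saturated set of non-empty clauses and let $I$ be supported
by $N$. If $M \in N$ is false in $I$, then so is a smaller clause of $N$.
\end{lemma}
\begin{proof}
The reductive clauses of $N$ are true in $I$, so $M$ has eligible
literals $\neg A_i$. Each $A_i$ is true, hence has a false rest. The
corresponding inference has a false conclusion, which follows from
clauses of $N$ smaller than $M$. \qed
\end{proof}

Without selection, no such interpretation is needed.

\begin{lemma}\label{nosel}
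Let $N$ be a saturated set of non-empty clauses without selected
literals. If $X \subseteq N$ is finite and unsatisfiable, with greatest
clause $M$, then $N$ has a finite unsatisfiable subset whose clauses are
all smaller than $M$.
\end{lemma}
\begin{proof}
If the greatest literal of $M$ is an atom $A$, then $\neg A$ does not
occur in $X$ and we delete the clauses containing $A$. Otherwise,
$M = \neg A \vee C$ with $\neg A$ eligible. Replace $M$ in $X$ by the
conclusions $C' \vee C$, for $C'$ a rest of $A$ in $X$. A model of the
resulting set would falsify $M$, hence $C$, hence satisfy each $C'$.
Making $A$ false would then give a model of $X$. So the resulting set is
unsatisfiable, and we replace each conclusion by clauses of $N$ that
entail it and are smaller than $M$. \qed
\end{proof}

\section{Comparing the completeness theorem with subsystems of
second-order arithmetic}\label{second}

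We use the systems $\RCA$, $\WKL$, $\ACA$ and $\ATR$ of \cite{Simpson},
and the following known facts.
\begin{itemize}
\item Over $\RCA$, the system $\WKL$ is equivalent to propositional
compactness, and to the statement that the ranges of two functions can
be separated by a set whenever they are disjoint
\cite[IV.3 and IV.4]{Simpson}.
\item Over $\RCA$, the system $\ACA$ is equivalent to the statement that
the multiset extension $\omega^X$ of every well-order $X$ is a
well-order \cite{Girard,Hirst}.
\item In $\ACA$, the Kleene--Brouwer order of a tree without infinite
path is a well-order \cite[V.1]{Simpson}. In this order, each node is
smaller than its parent.
\item Over $\ACA$, the system $\ATR$ is equivalent to the statement that
the Turing jump can be iterated along every well-order, starting from
every set \cite[VIII.3]{Simpson}.
\end{itemize}

\begin{theorem}\label{reverse}
Over $\RCA$,
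\begin{enumerate}
\item {\rm (BG)} for closed sets is equivalent to $\WKL$,
\item {\rm (BG)} for sets without selected literals is equivalent to $\ACA$,
\item {\rm (BG)} is equivalent to $\ATR$, and so is its restriction to
sets with at most one selected literal per clause.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em (1)} Let $N$ be a closed set of non-empty clauses. By compactness,
it is enough to satisfy, for each finite set $F$ of atoms, the set $N_F$
of the clauses of $N$ whose atoms are in $F$. We do this in $\RCA$,
without using well-foundedness.

The set $N_F$ is closed. Up to repetition of literals, its reductive
clauses form a $\Sigma_1$ subset of a finite set, and such a subset
exists in $\RCA$. So a finite recursion gives an interpretation $I$
supported by $N_F$. Choose a false rest $C_A$ of each true atom $A$. Let
$b \geq 2$ exceed the lengths of the $C_A$, and give the weight $b^k$ to
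the $k$-th literal over $F$ in increasing order. If a clause of $N_F$ is
false, take one of least total weight. It is not reductive, and
resolving its eligible literals with the $C_A$ gives a false conclusion
of smaller weight. This conclusion includes a clause of $N_F$, a
contradiction.

Conversely, let $f$ and $g$ have disjoint ranges. Over atoms
$a_0 \prec a_1 \prec \cdots$, take for each $m$ the clause formed with
$m+1$ copies of $a_{f(m)}$ and the clause formed with $m+1$ copies of
$\neg a_{g(m)}$. This set is computable from $f$ and $g$ and has no
inference. Any model of it separates the ranges.

\medskip\noindent
{\em (2)} In $\ACA$, clauses are well-ordered. By Lemma~\ref{nosel}, all
finite subsets of $N$ are satisfiable, and we conclude by compactness.

Conversely, assume that $M_0 \succ M_1 \succ \cdots$ are finite
multisets over a well-order $X$. They are non-empty. By passing to a
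subsequence we may assume that their codes increase, so that they form a
set. Take $X$ as the set of atoms. Let $N$ contain all positive unit
clauses and the clauses $M'_i = \bigvee_{A \in M_i} \neg A$. The only
main premises are the $M'_i$. The clause $M'_{i+1}$ and the unit clauses
$A$, for $A \in M_{i+1}$, are smaller than $M'_i$ and are contradictory.
So $N$ is saturated and has no model. Hence (BG) without selection
implies that $\omega^X$ is a well-order.

\medskip\noindent
{\em (3)} The definition of the supported interpretation is an
arithmetical transfinite recursion, so $\ATR$ proves (BG).

Conversely, assume (BG) for sets with at most one selected literal per
clause. By (2), we have $\ACA$. Let $\prec$ be a well-order on atoms
$a_0, a_1, \dots$, enumerated in any way, and let $U$ be a set of
reductive clauses. We prove that some interpretation is supported by
$U$. As in Sch\"utte's method of deduction chains (see \cite{Rathjen}),
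we consider the tree of attempts to build one.

A node $\sigma$ is a finite sequence of clauses, and $K_\sigma$ is their
disjunction. The root is the empty sequence. The node $\sigma$ is
{\em dead} if $K_\sigma$ is a consequence of the clauses of $U$ whose
code is less than the length of $\sigma$. A dead node has no child. The
children of the other nodes are defined as follows.
\begin{itemize}
\item If $\sigma$ has length $2n$, append $a_n$ or $\neg a_n$.
\item If $\sigma$ has length $2n+1$ and ends with $a_n$, append the
empty clause.
\item If $\sigma$ has length $2n+1$ and ends with $\neg a_n$, append any
rest of $a_n$ in $U$. In this case we call $\sigma$ a {\em choice node}.
\end{itemize}

Assume that the tree has no infinite path. Take a new atom $g_\sigma$
for each node. Put these atoms above all the $a_n$, in the
Kleene--Brouwer order. The result is a well-order. Let $N$ consist of
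$U$, the unit clauses $g_\sigma$, and the clauses
$$M_\sigma = \neg g_\sigma \vee K_\sigma.$$
In $M_\sigma$, select the last entry $\neg a_n$ if $\sigma$ is a choice
node, and select $\neg g_\sigma$ otherwise. The only main premises are
the $M_\sigma$, and the rests of $a_n$ are the same in $N$ as in $U$.
The clauses of $U$ are smaller than $M_\sigma$. For each child $\tau$ of
$\sigma$, so are $g_\tau$ and $M_\tau$, which entail $K_\tau$.

If $\sigma$ is not a choice node, the only conclusion is $K_\sigma$. It
follows from finitely many clauses of $U$ if $\sigma$ is dead, and
otherwise from the clauses $K_\tau$ of its one or two children. If
$\sigma$ is a choice node, write $K_\sigma = K \vee \neg a_n$. A
conclusion has the form $\neg g_\sigma \vee K \vee C$, with $C$ a rest
of $a_n$. It follows from the side premise
$C \vee a_n \vee \dots \vee a_n$ and from the clause
$K_\tau = K \vee \neg a_n \vee C$ of the corresponding child. So $N$ is
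saturated. But it contains both $g_\sigma$ and $\neg g_\sigma$ for the
root $\sigma$, and this contradicts (BG).

Thus there is an infinite path. Let $I$ be the interpretation that
falsifies, for each $n$, the literal $a_n$ or $\neg a_n$ appended at
length $2n$. No node of the path is dead, so no $K_\sigma$ on the path
is a tautology. Hence the literals occurring on the path are exactly
those that are false in $I$. If $a_n$ is true, one of its rests occurs
on the path and is false. If $a_n$ and one of its rests were both false,
all literals of a clause of $U$ would occur on the path, and some node
of the path would be dead. So $I$ is supported by $U$.

Now let $X$ be a non-empty well-order and $Z$ a set. Take as atoms the
pairs $(x,e) \in X \times \mathbb{N}$, ordered lexicographically.
Consider a halting computation of the machine $e$ with two oracles, in
which the first oracle answers according to $Z$, and the second answers
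arbitrarily about the pairs $(y,m)$ with $y <_X x$ and negatively about
everything else. For each such computation, put in $U$ the clause
$C \vee (x,e)$, where $C$ is the disjunction of the negations of the
arbitrary answers. An interpretation $I$ supported by $U$ contains
$(x,e)$ if and only if $e$ halts with the oracles $Z$ and
$\{(y,m) \in I \mid y <_X x\}$. It is therefore the iteration of the
jump along $X$, starting from $Z$. \qed
\end{proof}

\section{Comparing finite saturation with first-order arithmetic}
\label{first}

The sets used above are infinite, and their orders are built for the
purpose. We now turn to finite sets of clauses with variables, and to
the orders that provers use. Signatures are finite and contain a
constant. Equality is not built in, but its axioms may be among the
clauses. We write $\Gr(N)$ for the set of ground instances of the
clauses of $N$, which inherit the selected literals, and $\Con(N)$ for
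the usual arithmetical statement that $N$ is consistent.

\subsection{Certificates}

We consider two families of orders. In both, atoms are treated as terms
and the precedence on symbols is total.

A {\em layered Knuth--Bendix order} assigns a natural number, its level,
to each predicate symbol. It compares ground atoms first by their
levels, and then by a Knuth--Bendix order with positive integer weights
(see \cite{KMV}).

A {\em lexicographic path order} is the least relation $>$ on ground
terms that satisfies the following implications, where $f$ is above $g$
in the precedence:
\begin{equation}\label{lpo}
\begin{array}{rcl}
&& f(\bar x) > x_i\\
x_i > y &\ \Rightarrow\ & f(\bar x) > y\\
\bigwedge_j f(\bar x) > y_j &\Rightarrow& f(\bar x) > g(\bar y)\\
x > y \wedge \bigwedge_j f(\bar z,x,\bar u) > v_j &\Rightarrow&
   f(\bar z,x,\bar u) > f(\bar z,y,\bar v).
\end{array}
\end{equation}
Primitive recursive arithmetic $\PRA$ proves that Knuth--Bendix orders
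and lexicographic path orders are strict total orders, that they are
compatible with contexts, and that a term is greater than its proper
subterms.

A {\em scheme} of a finite set $N$ is a most general inference, in which
the ordering restrictions are ignored. To form one, take a main premise
in $N$ with its selected literals or, if there are none, with one of its
negative literals. For each of these literals, take a fresh copy of a
clause of $N$ without selected literals, and one or more of its positive
literals. Then apply a most general unifier of the corresponding atoms,
if there is one. A ground substitution is {\em admissible} for the
scheme if it turns it into an inference of $\Gr(N)$. There are finitely
many schemes up to renaming, and every inference of $\Gr(N)$ is an
instance of one of them.

\begin{definition}\label{cert}
A finite set $N$ is {\em uniformly saturated} if each scheme, with main
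premise $M$ and conclusion $K$, satisfies one of the following
conditions.
\begin{itemize}
\item It is {\em void}: $\PRA$ proves that no substitution is admissible.
\item It has a {\em witness}: a finite set $W$ of instances of clauses
of $N$, in the variables of the scheme, such that $K$ is a propositional
consequence of $W$, and $\PRA$ proves that the clauses of $W\theta$ are
smaller than $M\theta$ for every admissible $\theta$.
\end{itemize}
A {\em certificate} for a finite set $S$ of clauses is a finite
uniformly saturated set of non-empty clauses, in a signature extending
that of $S$, that entails every clause of $S$.
\end{definition}

The statements to be proved in $\PRA$ are ordering constraints, of the
kind studied in \cite{Comon,KV}. Requiring their provability corresponds
to the proviso on the order made in \cite{BD}. It ensures that $\PRA$
proves the saturation of $\Gr(N)$.

Let $\PA$ be Peano arithmetic and $\IS_n$ its fragment with
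$\Sigma_n$-induction. Let $\PAL$ be $\PA$ with transfinite induction,
for all arithmetical formulas, along each lexicographic path order over
a finite signature. The supremum of the types of these orders is the
small Veblen ordinal \cite{DO,RW}.

\begin{theorem}\label{finite}
Let $S$ be a finite set of clauses.
\begin{enumerate}
\item $S$ has a certificate for some layered Knuth--Bendix order if and
only if $\PA$ proves $\Con(S)$.
\item $S$ has a certificate for some lexicographic path order if and
only if $\PAL$ proves $\Con(S)$.
\end{enumerate}
\end{theorem}

The next two subsections prove the two directions.

\subsection{From certificates to consistency proofs}

If a finite set $N$ entails $S$, then $\PRA$ proves
$\Con(N) \Rightarrow \Con(S)$. So the ``only if'' parts of
Theorem~\ref{finite} follow from the two propositions below. As they
mention only the saturation of $\Gr(N)$, they also show that
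Theorem~\ref{finite} is unchanged if Definition~\ref{cert} is replaced
by any more liberal test whose soundness is provable in $\PA$,
respectively $\PAL$. We use freely Herbrand's theorem, which is provable
in $\PRA$.

\begin{proposition}\label{upperK}
Let $N$ be a finite set of non-empty clauses, with a layered
Knuth--Bendix order. Then $\PA$ proves that if $\Gr(N)$ is saturated
then $N$ is consistent. If $N$ has no selected literal, $\IS_1$ proves it.
\end{proposition}
\begin{proof}
Weights are positive, so a ground literal has finitely many predecessors
of its own level. Represent it by its level and its position, counted
from $1$, within this level. Represent a clause of $\Gr(N)$ by listing
these pairs in decreasing order and padding with zeros. This is a
primitive recursive embedding of the order on $\Gr(N)$ in the
lexicographic order of $\mathbb{N}^p$, for a fixed $p$. By minimizing
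the coordinates one after the other, $\PA$ proves that every non-empty
definable subset of $\Gr(N)$ has a minimal element, and $\IS_1$ proves
it for $\Sigma_1$ subsets.

The supported interpretation is definable in $\PA$, level by level.
Assume it defined below the level of $A$. By induction on the position
of $A$, exactly one assignment to the finitely many atoms $B \preceq A$
of this level satisfies the support condition, and we give $A$ its value
in this assignment. By Lemma~\ref{descent}, no clause of $\Gr(N)$ is
false. So $N$ is consistent.

Without selection, consider instead the set of the clauses that are the
greatest element of a finite unsatisfiable subset of $\Gr(N)$. It is
$\Sigma_1$. By Lemma~\ref{nosel} it has no minimal element, so it is
empty. \qed
\end{proof}

For a lexicographic path order, the recursion that defines the supported
interpretation no longer splits into finitely many ordinary inductions.
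We replace it by predicative cut elimination \cite{Schutte}, performed
on finite codes of infinite derivations as in \cite{Buchholz91}.

\begin{proposition}\label{upperL}
Let $N$ be a finite set of non-empty clauses, with a lexicographic path
order $\prec$. Then $\PAL$ proves that if $\Gr(N)$ is saturated then $N$
is consistent.
\end{proposition}
\begin{proof}
We reason in $\PAL$ and assume $\Gr(N)$ saturated. Add to $N$ the clause
$\sel{\neg P(\bar x)} \vee P(\bar x)$ for each predicate $P$. This
preserves saturation, because the conclusion of each new inference
follows from its side premise. Rests are taken in $\Gr(N)$.

\medskip\noindent{\em Heights.}
Add new symbols
$\mathsf{o}, \mathsf{s}, \infty, \mathsf{l}, \mathsf{c}, \mathsf{m},
\mathsf{r}, \mathsf{e}$,
in this increasing order, above the symbols of $N$, and let $<$ be the
resulting lexicographic path order. Represent $A$ by
$\mathsf{l}(A,\mathsf{o})$ and $\neg A$ by
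$\mathsf{l}(A,\mathsf{s}(\mathsf{o}))$. For $M \in \Gr(N)$, let
$\widehat M$ be the list of the representations of its literals in
decreasing order, padded with $\mathsf{o}$ to the maximal length of a
clause of $N$. The terms
$\mathsf{m}(\widehat M,\mathsf{s}^k(\mathsf{o}))$ are then ordered
lexicographically by $M$ and $k$. A {\em rank} is a ground atom or the
constant $\infty$, which is greater than all atoms.

\medskip\noindent{\em Rules.}
A {\em sequent} is a finite set of ground literals, read as a
disjunction. We write $\overline L$ for the complement of the literal
$L$. A rule has at most one principal literal, and a family of premises,
each with a set $\Delta_i$ of minor literals:
$$\begin{array}{l@{\qquad}c@{\qquad}l}
\mbox{rule} & \mbox{principal} & \mbox{minor literals}\\ \hline
\vee_{A,C} \mbox{ ($C$ a rest of $A$)} & A &
   \Delta_L = \{\overline L\} \mbox{ for } L \in C\\
\wedge_A & \neg A & \Delta_C = C \mbox{ for each rest $C$ of $A$}\\
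\mathit{cut}_A & \mbox{none} & \Delta_0 = \{A\},\ \Delta_1 = \{\neg A\}\\
\mathit{rep} & \mbox{none} & \Delta_0 = \emptyset
\end{array}$$

\noindent{\em Codes.}
We define inductively the codes $d$, together with their sequent
$\Gamma(d)$, their height $h(d)$, and the relation ``$d$ is below the
rank $\rho$''.
\begin{itemize}
\item Let $M \in \Gr(N)$ have the eligible literals
$\neg A_1, \dots, \neg A_n$, with $n = 0$ if $M$ is reductive. Let
$0 \leq j \leq n$ and let $C_i$ be a rest of $A_i$ for $i \leq j$. Then
$[M,C_1,\dots,C_j]$ is a code. Its sequent is the set of the literals of
$M, C_1, \dots, C_j$, its height is
$\mathsf{m}(\widehat M,\mathsf{s}^{n-j}(\mathsf{o}))$, and it is below
$\infty$ only.
\item If $d$ and $e$ are codes, so are $\Cut_A(d,e)$ and $\Red_A(d,e)$.
Both have the sequent
$(\Gamma(d) \setminus \{A\}) \cup (\Gamma(e) \setminus \{\neg A\})$.
Their heights are $\mathsf{c}(h(d),h(e))$ and $\mathsf{r}(h(d),h(e))$.
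They are below $\rho$ if $d$ and $e$ are, and if $A < \rho$ for $\Cut$,
$A \leq \rho$ for $\Red$.
\item If $d$ is below $\rho$, then $\El_\rho(d)$ is a code. Its sequent
is $\Gamma(d)$, its height is $\mathsf{e}(\rho,h(d))$, and it is below
every rank.
\end{itemize}
All codes are below $\infty$. We need the following form of the
completeness of propositional resolution.
\begin{quote}
$(*)$ If a sequent $K$ is not a tautology and follows from
$M_1, \dots, M_k \in \Gr(N)$, then some code built from the $[M_i]$ with
$\Cut$ has its sequent included in $K$.
\end{quote}
Indeed, if all atoms of the $M_i$ occur in $K$, then all literals of
some $M_i$ are in $K$. Otherwise, take a missing atom $B$, obtain codes
for $K \cup \{B\}$ and $K \cup \{\neg B\}$ by induction, and apply
$\Cut_B$.

\medskip\noindent{\em Last rule and premises.}
We assign to each code $d$ a last rule and, for each premise $i$ of this
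rule, a code $d[i]$, in such a way that
\begin{enumerate}
\item[(i)] the principal literal, if any, is in $\Gamma(d)$, and
$\Gamma(d[i]) \subseteq \Gamma(d) \cup \Delta_i$,
\item[(ii)] $h(d[i]) < h(d)$,
\item[(iii)] if $d$ is below $\rho$, then so is each $d[i]$, and the
last rule can be $\mathit{cut}_A$ only if $A < \rho$.
\end{enumerate}
The definition is by recursion on $d$, and (i)--(iii) are checked by the
same induction. The only non-elementary step is the search for the
clauses provided by saturation, so all this takes place in $\PA$.
\begin{itemize}
\item $[M]$, with $M$ reductive for $A$ and with rest $C$. The rule is
$\vee_{A,C}$, and the premise of index $L$ is $[\sel{\neg B} \vee B]$,
where $B$ is the atom of $L$. Here (ii) holds because $B \prec A$.

\item $[M,C_1,\dots,C_j]$, with $j < n$. The rule is $\wedge_{A_{j+1}}$,
and the premise of index $C$ is $[M,C_1,\dots,C_j,C]$.

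\item $[M,C_1,\dots,C_n]$, with $n > 0$. The sequent includes the
conclusion $K \prec M$ of an inference. The rule is $\mathit{rep}$. If
$K$ contains literals $B$ and $\neg B$, the premise is
$[\sel{\neg B} \vee B]$. Otherwise, it is the code given by $(*)$ from
clauses smaller than $M$ that entail $K$. Here (ii) holds because
$\mathsf{c}$ is below $\mathsf{m}$ in the precedence.

\item $\Cut_A(d,e)$. The rule is $\mathit{cut}_A$, with premises $d$ and $e$.

\item $\Red_A(d,e)$, with sequent $\Gamma$. If $A$ is not principal in
the last rule of $d$, take this rule, with the premises
$\Red_A(d[i],e)$. Otherwise, if $\neg A$ is not principal in the last
rule of $e$, take that rule, with the premises $\Red_A(d,e[i])$.
Otherwise, the two rules are $\vee_{A,C}$ and $\wedge_A$. The sequent of
$\Red_A(d,e[C])$ is included in $\Gamma \cup C$, and that of
$\Red_A(d[L],e)$ in $\Gamma \cup \{\overline L\}$, for $L \in C$.
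Combine these codes with one $\Cut$ for each $L \in C$. The result has
its sequent included in $\Gamma$, and we take it as the premise of a
rule $\mathit{rep}$. Here (ii) holds because $\mathsf{c}$ is below
$\mathsf{r}$, and (iii) because the atoms of $C$ are smaller than $A$.

\item $\El_\rho(d)$. If the last rule of $d$ is not a cut, take this
rule, with the premises $\El_\rho(d[i])$. If it is $\mathit{cut}_A$,
then $A < \rho$, and we take the rule $\mathit{rep}$ with the premise
$$\El_A(\Red_A(\El_\rho(d[0]),\El_\rho(d[1]))).$$
This is a code, since the argument of $\El_A$ is below $A$. Its height is
$$\mathsf{e}(A,\mathsf{r}(\mathsf{e}(\rho,h(d[0])),\mathsf{e}(\rho,h(d[1])))),$$
which is smaller than $\mathsf{e}(\rho,h(d))$ because $A < \rho$,
$h(d[i]) < h(d)$, and $\mathsf{r}$ is below $\mathsf{e}$.
\end{itemize}

Now assume $N$ inconsistent. By $(*)$, some code $d$ has an empty
sequent, and so has $\El_\infty(d)$. By transfinite induction along $<$,
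take a code of least height among those that begin with $\El$ and have
an empty sequent. Its last rule is not a cut and has no principal
literal, so it is $\mathit{rep}$. Its premise begins with $\El$, has an
empty sequent and has a smaller height, a contradiction. \qed
\end{proof}

\subsection{From consistency proofs to certificates}

We prove the ``if'' parts of Theorem~\ref{finite} together. We build a
sequence of finite uniformly saturated sets, rich enough to contain all
definitions and all proofs by induction. We then show that one of them
defines a model of $S$.

In case (2), the proof of $\Con(S)$ uses finitely many lexicographic
path orders. They are all restrictions of one such order, on the
disjoint union $\Sigma$ of their signatures. In case (1), let $\Sigma$
be empty. The function symbols are fixed once and for all: they are
those of $S$, those of $\Sigma$, a constant $0$, a unary symbol $s$ and
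a binary symbol written $x \cdot y$, all distinct.

Predicate symbols are introduced one after the other. In case (1), all
weights are $1$ and each predicate gets a new, higher level. In case
(2), the precedence extends that of $\Sigma$, and each predicate is put
above all function symbols and all earlier predicates. Then $\PRA$
proves that
\begin{enumerate}
\item[(a)] a ground atom is greater than every ground atom with an
earlier predicate,
\item[(b)] replacing an argument of a ground atom by a smaller term
gives a smaller atom,
\item[(c)] in case (2), ground atoms with the same predicate are
compared lexicographically.
\end{enumerate}

The set $N_0$ has the predicates $\Eq$, $\Sub$, $\In$, in this order,
and the clauses
$$\Eq(x,x) \qquad \Sub(f(x_1,\dots,x_n),x_i)$$
$$\In(x,x \cdot l) \qquad \In(x,y \cdot l) \vee \neg \In(x,l)$$
for all function symbols $f$ and all $i$. In case (2), it also has a
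fourth predicate $\Gt$ and the clause
\begin{equation}\label{total}
\Gt(x,y) \vee \Gt(y,x) \vee \Eq(x,y).
\end{equation}

In all our sets, a clause without selected literals will have only
reductive ground instances. We call {\em heads} of such a clause its
positive literals with the latest predicate. A scheme is {\em proper} if
its main premise has selected literals and they are resolved against
heads. By (a) and (b), all other schemes are void. The {\em resolvents}
of a clause are the conclusions of the proper schemes of which it is the
main premise. In particular $N_0$, which has no proper scheme, is
uniformly saturated.

The clause (\ref{total}) gives access to the order of the prover, in the
following sense.

\begin{lemma}\label{gt}
Assume that a proper scheme resolves a literal $\neg \Gt(t,u)$ of its
main premise. Then either its conclusion contains a literal $\Eq(v,v)$,
or $\PRA$ proves that $t\theta > u\theta$ for every admissible $\theta$.
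\end{lemma}
\begin{proof}
The side premise is an instance of (\ref{total}). If both its heads are
resolved, then $x$ and $y$ are unified and we are in the first case.
Otherwise $\Gt(u,t)\theta$ belongs to a rest of $\Gt(t,u)\theta$. So it
is smaller, and we apply (c). \qed
\end{proof}

A set $N$ may be extended by three kinds of steps, each of which
introduces one new predicate.
\begin{description}
\item[Definition.] Let $K(\bar x,\bar y)$ be a clause in the current
language, without selected literals. Introduce $D$ and add
$D(\bar x) \vee K(\bar x,\bar y)$.

\item[Unfolding.] Let $C$ be a clause in the current language, with at
least one selected literal. Assume that each proper scheme with main
premise $C$ and side premises in $N$ is void or has a conclusion
entailed by $N$. Introduce a nullary $G$ and add $G$ and
$\neg G \vee C$, with the selected literals of $C$.

\item[Induction.] Let $R$ be $\Sub$ or $\Gt$. Assume that $D$ was
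introduced by a definition step, with the clause
$D(x,\bar z) \vee \neg R(x,y) \vee P(y,\bar z)$, and that $N$ entails
$P(x,\bar z) \vee D(x,\bar z)$. Introduce $G$ and add
$$G(x,\bar z) \qquad
\neg G(x,\bar z) \vee \sel{\neg D(x,\bar z)} \qquad
\neg G(x,\bar z) \vee \sel{\neg R(x,y)} \vee P(y,\bar z).$$
\end{description}
After an unfolding step, the set entails $C$. After an induction step,
it entails $P(x,\bar z)$. The literal $\neg G$ serves to make the main
premise large, while selection directs the inferences to a small literal.

\begin{lemma}\label{steps}
Each step preserves uniform saturation.
\end{lemma}
\begin{proof}
The new heads have a new predicate, so the old clauses are main premises
of no new proper scheme. This settles the definition step. For the other
steps, recall that a clause entailed by $N$ is a propositional
consequence of finitely many instances of clauses of $N$ in its own
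variables. By (a), the ground instances of clauses of $N$ are smaller
than any ground clause containing $G$. This provides the witnesses for
the unfolding step.

In the induction step, the only resolvent of the second clause is the
third, which is its own witness by (a). A proper scheme for the third
clause has a main premise
$\neg G(t,\bar z) \vee \neg R(t,u) \vee P(u,\bar z)$. If its conclusion
contains a literal $\Eq(v,v)$, this unit clause is a witness. Otherwise
$t\theta > u\theta$ for every admissible $\theta$: for $\Sub$, because
$u$ is a proper subterm of $t$, and for $\Gt$ by Lemma~\ref{gt}. The
conclusion contains $P(u,\bar z)$. As a witness, take $G(u,\bar z)$,
$\neg G(u,\bar z) \vee \neg D(u,\bar z)$, and instances of old clauses
that entail $P(u,\bar z) \vee D(u,\bar z)$. By (a) and (b), all their
atoms become smaller than $G(t,\bar z)$ under $\theta$. \qed
\end{proof}

A step that is applicable remains so. We can therefore choose a sequence
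$N_0 \subseteq N_1 \subseteq \cdots$ in which every step that becomes
applicable is performed infinitely often. Each $N_i$ is a finite
uniformly saturated set of non-empty clauses. Let $N_\infty$ be their
union. By compactness, a step whose hypotheses hold for $N_\infty$ is
applicable at some stage.

For each atom $A(x)$, the only resolvent of
$\sel{\neg \Eq(x,y)} \vee \neg A(x) \vee A(y)$ is a tautology. So
$N_\infty$ entails all equality axioms for $\Eq$, and we may consider
only models where $\Eq$ is the identity. Such a model is
{\em existentially closed} if every existential formula with parameters
that is true in a larger model of $N_\infty$ is already true in it.
Every model of a universal theory embeds in an existentially closed one
\cite[Chapter 8]{Hodges}.

We call a formula {\em valid} if its universal closure holds in all
existentially closed models of $N_\infty$. As clauses are preserved
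under substructures, a clause is valid if and only if $N_\infty$ entails
it.

\begin{lemma}\label{names}
For each formula $\psi(\bar x)$, there is a predicate $D$ such that
$D(\bar x) \Leftrightarrow \psi(\bar x)$ is valid. If $D$ is introduced
by the definition $D(\bar x) \vee K(\bar x,\bar y)$, then
$D(\bar x) \Leftrightarrow \exists \bar y\, \neg K(\bar x,\bar y)$ is valid.
\end{lemma}
\begin{proof}
We start with the second claim. One implication is the defining clause.
For the other, assume that $\forall \bar y\, K(\bar a,\bar y)$ holds in
an existentially closed model. It then holds in all larger models of
$N_\infty$, so it follows from $N_\infty$ and a finite part of the
diagram of the model. Hence there is a clause $C(\bar x,\bar z)$, false
at some $(\bar a,\bar b)$, such that $N_\infty$ entails
$K(\bar x,\bar y) \vee C(\bar x,\bar z)$. This is the only resolvent of
$\sel{\neg D(\bar x)} \vee C(\bar x,\bar z)$. By unfolding, the latter
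clause is valid, so $D(\bar a)$ is false.

The first claim follows by induction on $\psi$. For an atom $A$, take
$K = \neg A$. For a negation, a conjunction and an existential
quantification, take for $K$ respectively $D_1(\bar x)$,
$\neg D_1(\bar x) \vee \neg D_2(\bar x)$ and $\neg D_1(\bar x,y)$, where
$D_1$ and $D_2$ are given by the induction hypothesis. \qed
\end{proof}

\begin{lemma}\label{algebra}
The following are valid.
\begin{enumerate}
\item Function symbols are injective and have disjoint ranges.
\item $\Sub(x,y) \Leftrightarrow
\bigvee_{f,i} \exists \bar z\, (x = f(\bar z) \wedge y = z_i)$.
\item $\In(x,l) \Leftrightarrow
\exists y\, \exists l'\, (l = y \cdot l' \wedge (x = y \vee \In(x,l')))$.
\item For $R = \Sub$, and in case (2) also for $R = \Gt$, and for every
formula $\psi$,
$$\forall x\, (\forall y\, (R(x,y) \Rightarrow \psi(y,\bar z))
\Rightarrow \psi(x,\bar z)) \ \Rightarrow\ \psi(x,\bar z).$$
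\end{enumerate}
\end{lemma}
\begin{proof}
For (1), unfold $\sel{\neg \Eq(f(\bar x),f(\bar y))} \vee \Eq(x_i,y_i)$,
whose resolvent is $\Eq(x_i,x_i)$, and
$\sel{\neg \Eq(f(\bar x),g(\bar y))}$, which has none if $f \neq g$.

In (3), the implication from right to left follows from $N_0$. Let
$D(x,l)$ be equivalent to the right-hand side. The resolvents of
$\sel{\neg \In(x,l)} \vee D(x,l)$ are $D(x,x \cdot l)$ and
$\neg \In(x,l) \vee D(x,y \cdot l)$. They are valid, so we can unfold.
The proof of (2) is the same.

For (4), let $P(x,\bar z)$ be equivalent to the whole displayed formula,
and let $D$ be defined as in the induction step. Then $D(x,\bar z)$ is
equivalent to $\exists y\, (R(x,y) \wedge \neg P(y,\bar z))$. If
$P(x,\bar z)$ fails, then the hypothesis of the displayed formula holds
and $\psi(x,\bar z)$ fails. So $\psi(y,\bar z)$, and thus $P(y,\bar z)$,
fails for some $y$ with $R(x,y)$. Hence $P(x,\bar z) \vee D(x,\bar z)$
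is valid and, by an induction step, so is $P(x,\bar z)$. \qed
\end{proof}

From now on we reason in an existentially closed model, with formulas
that do not depend on this model. Lemma~\ref{algebra} permits
definitions by structural recursion, by the usual argument. Read $\In$
as membership. Then $0$ is empty, $y \cdot l$ adjoins $y$ to $l$, and
binary unions exist by induction along $\Sub$. Consider equations that
give $H(f(\bar x))$ as a definable function of $\bar x$ and of the
$H(x_i)$, and that give $H(x)$ directly when $x$ is in the range of no
function symbol. Say that $H(x) = v$ if $x \cdot v$ belongs to some $l$
in which each member $u \cdot w$ is justified by these equations from
members of $l$. Existence and uniqueness of $v$ follow by induction
along $\Sub$.

In this way we define the {\em numerals}, as the class such that $x$ is
a numeral if and only if $x$ is $0$ or is $s(y)$ for a numeral $y$, and
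we define addition and multiplication on them.

\begin{lemma}\label{arith}
The numerals satisfy $\PA$. In case (2), they also satisfy transfinite
induction along the lexicographic path order of $\Sigma$.
\end{lemma}
\begin{proof}
Induction on numerals is a case of induction along $\Sub$, and the other
axioms of $\PA$ follow from Lemma~\ref{algebra}(1) and the recursion
equations.

In case (2), define by recursion the value $v(m)$ of each numeral $m$
that codes a ground $\Sigma$-term: if $m$ codes the application of $f$
to the terms with codes $m_1, \dots, m_k$, then
$v(m) = f(v(m_1),\dots,v(m_k))$. This is justified as above, by
induction on $m$. By Lemma~\ref{algebra}(1) and induction, $v$ is
injective.

Let $t_1 > u_1 \wedge \dots \wedge t_k > u_k \Rightarrow t > u$ be one
of the finitely many implications (\ref{lpo}) for $\Sigma$, and consider
the clause
\begin{equation}\label{reflect}
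\sel{\neg \Gt(t_1,u_1)} \vee \dots \vee \sel{\neg \Gt(t_k,u_k)} \vee
\sel{\neg \Gt(u,t)}.
\end{equation}
Provably in $\PRA$, no ground substitution satisfies all of
$t_i > u_i$ and $u > t$. By Lemma~\ref{gt}, each proper scheme of this
clause is void or has a conclusion containing some $\Eq(w,w)$. So the
clause is valid, by unfolding.

We claim that $m > n$, in the arithmetized order, implies
$\Gt(v(m),v(n))$. The proof is by induction on the derivation of $m > n$
from (\ref{lpo}). The induction hypothesis and the clause
(\ref{reflect}) for the last implication used give
$\neg \Gt(v(n),v(m))$. Moreover $m \neq n$, so $v(m) \neq v(n)$, and we
conclude with (\ref{total}).

Now assume that a property $\chi$ holds of a code whenever it holds of
all smaller codes. By the claim, the property
$\forall m\, (v(m) = x \Rightarrow \chi(m))$ holds of $x$ whenever it
holds of all $y$ with $\Gt(x,y)$. By Lemma~\ref{algebra}(4) it holds of
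all $x$, so $\chi$ holds of all codes. \qed
\end{proof}

We can now finish the proof of Theorem~\ref{finite}. By
Lemma~\ref{arith}, the numerals satisfy $\PA + \Con(S)$. Consider ground
terms and atoms over the signature of $S$ and the constant $0$. By the
arithmetized compactness theorem (see \cite{HP}), there is an
arithmetical formula $\mathit{Tr}$ that, provably in $\PA + \Con(S)$,
defines an assignment to these atoms satisfying all ground instances of
the clauses of $S$. It describes the leftmost infinite branch of the
tree of partial assignments that falsify no such instance.

Define by structural recursion a map $\#$ from the whole model to the
codes of these ground terms. If $f$ is a function symbol of $S$, then
$\# f(\bar x)$ is the code of the application of $f$ to the terms with
codes $\# x_i$. All other elements are mapped to the code of $0$. For
each predicate $P$ of $S$, Lemma~\ref{names} gives a predicate $D_P$
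such that
$$D_P(x_1,\dots,x_k) \Leftrightarrow
\mathit{Tr}(\ulcorner P(\# x_1,\dots,\# x_k) \urcorner)$$
is valid. Since definition steps are repeated, we may take the $D_P$
distinct. The map $\#$ commutes with the function symbols of $S$. So the
clauses of $S$, with $D_P$ in place of $P$, are valid. They are
therefore entailed by $N_\infty$, hence by some $N_i$. After renaming
each $D_P$ to $P$, this set is a certificate for $S$. \qed

\subsection{Application to the separation of proof search methods}

We identify a finitely axiomatizable theory with a clausal form of its
axioms and of the equality axioms. The two are equiconsistent, provably
in $\PRA$.

\begin{corollary}
\begin{enumerate}
\item For each $n \geq 1$, the theory $\IS_n$ has a certificate for a
layered Knuth--Bendix order. It has no such certificate without selected
literals. For neither family of orders does it have a certificate in
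which the conclusion of every non-void scheme is subsumed or is a
tautology.
\item The theories $\ACA$ and $\ATR$ have a certificate for a
lexicographic path order, and none for a layered Knuth--Bendix order.
\item The theory $\PCA$ has no certificate for either family of orders.
\end{enumerate}
\end{corollary}
\begin{proof}
All these theories are finitely axiomatizable \cite{HP,Simpson}. The
theory $\PA$ proves $\Con(\IS_n)$ \cite{HP}. The consistency of $\ATR$,
and thus of $\ACA$, follows by transfinite induction up to $\Gamma_0$
\cite{FMS}, and the usual notations for the ordinals below $\Gamma_0$
are ordered by a lexicographic path order \cite{DO,Gallier}. So the
certificates exist, by Theorem~\ref{finite}.

The negative statements follow from G\"odel's second incompleteness
theorem. In (1), the certificates in question would give a proof of
$\Con(\IS_n)$ in $\IS_1$. Without selection, this is
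Proposition~\ref{upperK}. In the other case $\Gr(N)$ is provably closed,
so the proof of Theorem~\ref{reverse}(1) gives $\Con(N)$ in $\RCA$,
which is conservative over $\IS_1$. In (2), both theories contain $\PA$.
In (3), the theory $\PCA$ proves Kruskal's theorem, hence the
well-foundedness of lexicographic path orders, and so it contains
$\PAL$. \qed
\end{proof}

We can thus apply the separation argument of \cite{BD} to variants of
Ordered resolution itself. Let $N$ be a certificate for $\IS_1$, for a
layered Knuth--Bendix order. With this order and the selection of $N$, a
prover that searches for witnesses up to a large enough size stops on
$N$ at once. Without selection, and whatever the layered Knuth--Bendix
order, no run on $N$ reaches a finite uniformly saturated set that
entails its input. The same holds on any translation $N'$ of $N$ such
that $\IS_1$ proves $\Con(N') \Rightarrow \Con(N)$. In the same way, a
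certificate for $\ACA$ separates lexicographic path orders from layered
Knuth--Bendix orders, even up to translations whose completeness is
provable in $\PA$.

\section{Conclusion}

Selection and redundancy were introduced to reduce the search space, but
their combination also has a large logical strength. The theorem that
justifies it is equivalent to $\ATR$. For the two families of orders
studied here, the bound obtained from G\"odel's theorem is exact: every
consistency proof in $\PA$, respectively $\PAL$, of a finite set of
clauses can be replaced by a finite saturated set.

These results concern the existence of certificates. They do not say
that a prover finds the auxiliary clauses by itself, and the witnesses
we use go beyond subsumption, as they must. We have not treated built-in
equality. In particular, we leave open the strength of superposition
when redundancy is restricted to subsumption and rewriting with unit
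equations.

\end{document}
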